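# The Price of Removing the Matrix Inequality from a Mean–Covariance Distributionally Robust Optimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A less-conservative version of the mean–covariance distributionally robust model replaces its matrix inequality by simpler constraints on the probabilities of $N$ scenarios in $\mathbf R^k$. Its loss is the factor by which the second-moment bound must be reduced before the original ambiguity set fits inside the new one. On every support, $N+1$ linear inequalities achieve loss $k^{1/2}$, and $N+1$ second-order cone constraints achieve loss $k^{1/3}$. We prove that both orders are optimal among models with polynomially many constraints in $N$ and no auxiliary variables. With auxiliary variables, second-order cone models of size polynomial in $N$ still lose at least order $k^{1/5}$ in the worst case. The supports in these lower bounds have $\exp(k^{\Theta(1)})$ scenarios. For linear models without auxiliary variables, polynomially many scenarios already force loss $k^{1/2-\eta}$, for any fixed $\eta>0$.

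**Keywords:** distributionally robust optimization; less-conservative model; second-order cone; lower bound

**MSC:** 90C15; 90C22

# 1. Introduction

When the distribution in a stochastic program is only partly known, distributionally robust optimization (DRO) protects against every distribution in an ambiguity set. Sets defined by moments go back to Scarf [1]. The set of Delage and Ye [2] confines the mean to an ellipsoid and bounds the second-moment matrix. On a finite support, the worst-case distribution then solves a semidefinite program, and cutting plane methods [3] solve such programs repeatedly.

Lin, Zhang and Shi [4] proposed a less-conservative model in which the moment conditions are imposed one scenario at a time. Their ambiguity set is a polyhedral subset of the original one. However, it gives probability zero to every scenario outside an ellipsoid, so it can exclude distributions with arbitrarily small second moments. This raises the question of how much of the original set any model of comparable simplicity can keep.

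The closest earlier results concern approximations of cones. Second-order cones have small lifted polyhedral approximations [5], whereas the semidefinite cone and some of its sections do not have small polyhedral approximations [6–8]. Song and Parrilo [9] extended Fawzi's lower bounds [8] to products of small semidefinite cones, and pointed out that approximations adapted to the problem data are not covered. Further lower bounds for extended formulations appear in [10,11]. In our setting the second-moment matrices fill only a polytope with at most $N$ vertices, and a model may depend on the scenarios and spend many constraints on each. We know of no earlier result that determines the loss in this setting.

Our results are summarized in Table 1. First, we give two models that use one constraint per scenario and one trace inequality. Second, we show that polynomially many further constraints cannot improve the order of either model. Third, we show that auxiliary variables cannot remove the polynomial loss, although in that case our exponents do not match.

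**Table 1.** Worst-case loss with at most $N^\kappa$ constraints, or size $N^\kappa$ in the last row. Here $\kappa\ge3$ is fixed and $k$ is large.

| Model | Achieved on every support | Unavoidable on some support |
|---|---|---|
| Linear | $k^{1/2}$ | $c_\kappa k^{1/2}$ |
| Second-order cone | $k^{1/3}$ | $c_\kappa k^{1/3}$ |
| Second-order cone with auxiliary variables | $k^{1/3}$ | $c_\kappa k^{1/5}$ |

Section 2 defines the models and proves the upper bounds. Section 3 constructs the hard supports. Sections 4 and 5 prove the lower bounds without and with auxiliary variables.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_t$ for the $L^t$ norm under the uniform measure. The letters $c,C$ denote positive absolute constants that may change from line to line. On the cube $\mathbb H=\{-1,1\}^k$ we put $\chi_U(z)=\prod_{a\in U}z_a$ and $\hat g(U)=\mathbb E g\chi_U$.

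# 2. The DRO Model and Its Less-Conservative Versions

Let $\xi_1,\dots,\xi_N\in\mathbf R^k$ be the scenarios. Fix $\mu_0\in\mathbf R^k$, $\Sigma_0\succ0$, $\gamma_1\ge0$ and $\gamma_2>0$. Put $z_j=\Sigma_0^{-1/2}(\xi_j-\mu_0)$ and

$$S(p)=\sum_jp_jz_jz_j^T,\qquad \mathcal M=\Big\{p\ge0:\ \sum_jp_j=1,\ \Big\|\sum_jp_jz_j\Big\|^2\le\gamma_1\Big\}.$$

The mean–covariance model, which is problem (18) of [4], is

$$\min_{x\in X}\ \max_{p\in\mathcal P(\gamma_2)}\ \sum_jp_jf(x,\xi_j),\qquad \mathcal P(\gamma)=\{p\in\mathcal M:S(p)\preceq\gamma I\}.\tag{1}$$

We say that a set $\mathcal Q$ is a *model with loss* $\alpha\ge1$ if

$$\mathcal P(\gamma_2/\alpha)\subseteq\mathcal Q\subseteq\mathcal P(\gamma_2).\tag{2}$$

The right inclusion says that $\mathcal Q$ is less conservative, and the left one says which distributions it still covers. If $\mu_0$ is a scenario and $f\ge0$, then replacing $\mathcal P(\gamma_2)$ by $\mathcal Q$ reduces the value of (1) by a factor of at most $\alpha$. To see this, mix any $p\in\mathcal P(\gamma_2)$, with weight $1/\alpha$, with the point mass at $\mu_0$.

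A second-order cone is a set $\mathcal L=\{(v,s):\|v\|\le s\}$ of any dimension, including the half-line. A *second-order cone model with $M$ constraints* has the form

$$\mathcal Q=\Big\{p\in\mathcal M:\ \sum_jp_j\Psi_i(\xi_j)\in\mathcal L_i,\quad i=1,\dots,M\Big\}.\tag{3}$$

The maps $\Psi_i$ are arbitrary and may depend on the whole support. The dimensions of the cones are unrestricted. The model is *linear* if all the cones are half-lines. A *lifted model of size $M$* has the form

$$\mathcal Q=\Big\{p\in\mathcal M:\ \sum_jp_j\Psi(\xi_j)+Bs\in\mathcal K\ \text{ for some vector }s\Big\},$$

where $B$ is a matrix and $\mathcal K\subseteq\mathbf R^M$ is a product of second-order cones.

Model (19) of [4] is linear with one constraint: it gives total probability zero to the scenarios with $\|z_j\|^2>\min(\gamma_1,\gamma_2)$. If such a scenario exists, $\mu_0$ is a scenario and $\gamma_1>0$, then it satisfies (2) for no finite $\alpha$. The following models have finite loss on every support.

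**Theorem 1.** *Let $\beta_1=\gamma_2k^{-1/2}$ and $\beta_2=\gamma_2k^{-1/3}$. The linear model*

$$\mathcal Q_1=\{p\in\mathcal M:\ \operatorname{tr}S(p)\le k\beta_1,\ \ z_j^TS(p)z_j\le\beta_1\|z_j\|^2\ \text{ for all }j\}$$

*has loss $k^{1/2}$. The second-order cone model*

$$\mathcal Q_2=\{p\in\mathcal M:\ \operatorname{tr}S(p)\le k\beta_2,\ \ \|S(p)z_j\|\le\beta_2\|z_j\|\ \text{ for all }j\}$$

*has loss $k^{1/3}$.*

**Proof.** Clearly $\mathcal P(\beta_i)\subseteq\mathcal Q_i$. Write $S=S(p)\succeq0$. For $p\in\mathcal Q_1$,

$$\|S\|^2\le\operatorname{tr}S^2=\sum_jp_jz_j^TSz_j\le\beta_1\operatorname{tr}S\le\gamma_2^2.$$

For $p\in\mathcal Q_2$,

$$\|S\|^3\le\operatorname{tr}S^3=\sum_jp_j\|Sz_j\|^2\le\beta_2^2\operatorname{tr}S\le\gamma_2^3.\qquad\square$$

**Remark 1.** By [5], each ball constraint in $\mathcal Q_2$ can be approximated within a factor of two by $O(k)$ linear inequalities with auxiliary variables. Thus $O(Nk)$ such inequalities achieve loss $(4k)^{1/3}$. Theorem 2 below shows that linear models need auxiliary variables to reach this order.

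# 3. A Family of Hard Supports

From now on $\mu_0=0$, $\Sigma_0=I$ and $\gamma_2=1$, while $\gamma_1\ge0$ is arbitrary. Other values of $\mu_0,\Sigma_0,\gamma_2$ follow by an affine change of the scenarios.

Our supports consist of $0$ and pairs $\pm z_j$, $j\in J$, where $\|z_j\|^2$ equals the dimension. For $w\in\mathbf R^J$ write $S(w)=\sum_jw_jz_jz_j^T$, and let

$$\mathcal W=\{w\ge0:S(w)\preceq I\}.$$

Taking traces shows that every $w\in\mathcal W$ has total mass at most one. For any $w\ge0$ of mass at most one, let $p(w)$ put mass $w_j/2$ on each of $\pm z_j$ and the remaining mass on $0$. This distribution has mean zero, so it lies in $\mathcal M$. Substituting $p=p(w/\alpha)$ into (3) gives the following reduction.

> **(R)** A model (3) with loss $\alpha$ yields $M$ constraints of the form $\psi_0+\sum_jw_j\psi_j\in\mathcal L$, all valid on $\mathcal W$. Every $w\ge0$ of mass at most one that satisfies them has $\|S(w)\|\le\alpha$.

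We therefore look for weights with a large eigenvalue that few valid constraints can detect. As in [8,12], the main tool is hypercontractivity [13]. For a function $g$ from $\mathbb H$ to a Euclidean space and $1<s\le2$,

$$\sum_U(s-1)^{|U|}\|\hat g(U)\|^2\le\|g\|_s^2.\tag{4}$$

The vector case follows from the scalar case because the noise operator is an average. For a real polynomial $g$ of degree $d$ and $q\ge2$,

$$\|g\|_q\le(q-1)^{d/2}\|g\|_2.\tag{5}$$

Let $k$ be large, let $k^{1/6}\le h\le k^{1/2}$, and put $\rho=\sqrt{h/k}$. For $u,z\in\mathbb H$ define

$$m_u^0(z)=\frac12\prod_a(1+\rho u_az_a)+\frac12\prod_a(1-\rho u_az_a)=\sum_{|U|\text{ even}}\rho^{|U|}\chi_U(u)\chi_U(z).$$

This is a probability density in each of $u$ and $z$. Define also

$$m_u=\min(m_u^0,e^{9h}),\qquad r_u=m_u-1-\rho^2\sum_{|U|=2}\chi_U(u)\chi_U.$$

Since $\mathbb E(m_u^0)^3\le(1+3\rho^2)^k\le e^{3h}$ and $(m_u^0-m_u)^2\le e^{-9h}(m_u^0)^3$, we have

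$$\|m_u^0-m_u\|_2\le e^{-3h}.\tag{6}$$

For a probability density $g$ on $\mathbb H$, put $\theta_g(z)=1-\mathbb E_u\,g(u)m_u(z)$. Let $J=\{1,\dots,n\}$ with $n=\lceil e^{50h}\rceil$. We write $\hat{\mathbb E}$ for the average over $j\in J$, with functions on $\mathbb H$ evaluated at $z_j$.

**Lemma 1.** *For large $k$ there are $z_1,\dots,z_n\in\mathbb H$, distinct up to sign, with the following properties.*

*(a) $|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le e^{-6h}$ whenever $\varphi$ is one of the functions $\chi_U$, $m_u\chi_U$ or $r_ur_{u'}$.*

*(b) If $j_1,\dots,j_k$ are independent and uniform in $J$, the event*

$$\mathcal G=\Big\{\sum_{i=1}^kz_{j_i}z_{j_i}^T\preceq C_0kI\Big\}$$

*has probability at least $1-e^{-h}$. Here $C_0\ge1$ is an absolute constant.*

*(c) $\hat{\mathbb E}e^{h\theta_g}\le\mathbb Ee^{h\theta_g}+e^{-h}$ for every probability density $g$ on $\mathbb H$.*

**Proof.** Choose the $z_j$ independently and uniformly. They are distinct up to sign with probability at least $1-n^22^{-k}$. We show that each of the other properties also holds with probability $1-o(1)$.

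In (a) there are at most $3\cdot4^k$ functions, each bounded by $4e^{18h}$. By Hoeffding's inequality, each estimate fails with probability at most $2\exp(-e^{2h}/32)$.

For (b), the indices are distinct with probability at least $1-k^2/n$. A $k\times k$ matrix of independent signs has norm at most $\sqrt{C_0k}$ with probability at least $1-2e^{-k}$ [14]. Hence the failure probability of $\mathcal G$, averaged over the $z_j$, is at most $e^{-2h}$. Now apply Markov's inequality.

For (c), the function $1-\theta_g$ is a convex combination of the $2^k$ functions $m_u$, which take values in $[0,e^{9h}]$. The map $s\mapsto e^{h(1-s)}$ is $he^h$-Lipschitz on $[0,\infty)$. Symmetrization and the contraction principle [15] therefore bound the expectation of $\sup_g|\hat{\mathbb E}e^{h\theta_g}-\mathbb Ee^{h\theta_g}|$ by $Che^{10h}\sqrt{k/n}=o(e^{-h})$. $\square$

Fix such points. The resulting support has $N=2n+1\le e^{51h}$ scenarios. Define weights on $J$ by $\pi_j=1/n$ and $(\pi_u)_j=m_u(z_j)/n$.

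By (a) and (6), the mass of $\pi_u$ is within $2e^{-3h}$ of one. Likewise, each entry of $S(\pi_u)$ is within $2e^{-3h}$ of the corresponding entry of $(1-\rho^2)I+\rho^2uu^T$, and each entry of $S(\pi)$ is within $e^{-6h}$ of that of $I$. For large $k$ it follows that

$$S(\pi)\preceq2I,\qquad S(\pi_u)\preceq2I+\rho^2uu^T,\qquad \frac{u^TS(\pi_u)u}{k}\ge h.\tag{7}$$

In all the proofs below, $\kappa\ge1$ is fixed and

$$t=110\kappa h,$$

so that $N^\kappa<e^t$. The three lower bounds correspond to choosing $h$ by $k=ht$, $k=h^2t$ and $k=h^4t$. Each choice lies in the permitted range when $k$ is large.

# 4. Optimality of the Two Models

**Theorem 2.** *Fix $\kappa\ge1$.*

*(i) For every sufficiently large $k$ there is a support in $\mathbf R^k$ on which every linear model with at most $N^\kappa$ constraints has loss at least $c(k/\kappa)^{1/2}$.*

*(ii) For every $\eta>0$ and infinitely many $k$, there is a support in $\mathbf R^k$ with $N\le k^{C(\kappa,\eta)}$ on which every such model has loss at least $k^{1/2-\eta}$.*

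**Proof.** Choose $h$ by $k=ht$, so that $\rho^2t=1$. For $R\ge1$, consider the support consisting of $0$ and all the vectors $\pm z_{j_1}\otimes\dots\otimes z_{j_R}$. Its dimension is $k^R$, and $N=2n^R+1\le e^{51hR}$.

Let $\psi_0+\sum_jw_j\psi_j\ge0$ be one of the constraints in (R). The semidefinite program $\max\{-\sum_jw_j\psi_j:w\in\mathcal W\}$ is strictly feasible and has value at most $\psi_0$. By duality there is $Y\succeq0$ with $\operatorname{tr}Y\le\psi_0$ such that

$$-\sum_jw_j\psi_j\le\operatorname{tr}(YS(w))\quad\text{for all }w\ge0.$$

By (5), $\|\langle v,u\rangle^2\|_t\le2t$ for a unit vector $v$ and uniform $u\in\mathbb H$. Hence every $k\times k$ matrix $Y'\succeq0$ satisfies

$$\big\|\operatorname{tr}\big(Y'(2I+\rho^2uu^T)\big)\big\|_t\le4\operatorname{tr}Y'.$$

Let $u^1,\dots,u^R$ be independent and uniform, and put $\omega=\pi_{u^1}\otimes\dots\otimes\pi_{u^R}$. By (7), $S(\omega)$ is bounded above by the tensor product of the matrices $2I+\rho^2u^i(u^i)^T$. Applying the last estimate to one factor at a time gives

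$$\|\operatorname{tr}(YS(\omega))\|_t\le4^R\psi_0.$$

By Markov's inequality, $w=(4e)^{-R}\omega$ violates the constraint with probability at most $e^{-tR}$. Since $N^\kappa<e^{tR}$, some such $w$ satisfies all the constraints. Its mass is at most one, so (R) and (7) give

$$\alpha\ge\big(h/(4e)\big)^R.$$

Taking $R=1$ proves (i). For (ii), fix the base dimension $k$ so large that $h/(4e)\ge k^{1/2-\eta}$, and let $R$ grow. Then $N$ is bounded by a fixed power of the dimension $k^R$. $\square$

A second-order cone constraint can test many directions at once, so it requires a vector-valued estimate.

**Lemma 2.** *Let $k=h^2t$ be large. Suppose that vectors $\phi_j$, $j\in J$, in a Euclidean space satisfy*

$$\hat{\mathbb E}\|\phi\|^2\le k,\qquad \hat{\mathbb E}|\langle v,\phi\rangle|\le1\quad\text{for every unit vector }v.$$

*Then the function $u\mapsto\hat{\mathbb E}[m_u\phi]$ has $L^t$ norm at most $C$.*

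**Proof.** Put $A_U=\hat{\mathbb E}[\chi_U\phi]$. Then

$$\hat{\mathbb E}[m_u\phi]=\hat{\mathbb E}\phi+\rho^2\sum_{|U|=2}\chi_U(u)A_U+\hat{\mathbb E}[r_u\phi].\tag{8}$$

The first term has norm at most one. We bound the other two in three steps.

*Step 1.* We show that

$$\sigma^2:=\sum_{|U|=2}\|A_U\|^2\le2k,\qquad \tau:=\sup_{\|v\|=1}\Big(\sum_{|U|=2}\langle v,A_U\rangle^2\Big)^{1/2}\le4k^{1/4}.\tag{9}$$

Let $q=\sum_{|U|=2}q_U\chi_U$ with $\sum q_U^2=1$. Since $\sum|q_U|\le k$, Lemma 1(a) and (5) give $\hat{\mathbb E}q^2\le2$ and $\hat{\mathbb E}q^4\le82$.

The first estimate implies $\sum_U\langle v,A_U\rangle^2\le2\hat{\mathbb E}\langle v,\phi\rangle^2$. Summing over an orthonormal basis bounds $\sigma$. The second estimate and Hölder's inequality give, for unit $v$,

$$\hat{\mathbb E}[q\langle v,\phi\rangle]\le82^{1/4}\big(\hat{\mathbb E}|\langle v,\phi\rangle|\big)^{1/2}\big(\hat{\mathbb E}\langle v,\phi\rangle^2\big)^{1/4}\le4k^{1/4},$$

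which bounds $\tau$.

*Step 2.* We use an inequality of Hanson–Wright type (compare [16]):

$$\Big\|\sum_{|U|=2}\chi_UA_U\Big\|_t\le C(\sqrt t\,\sigma+t\tau).\tag{10}$$

Here is a proof. By Talagrand's concentration inequality [15], a seminorm $\nu$ with Euclidean Lipschitz constant $\lambda$ satisfies $\|\nu\|_t\le\mathbb E\nu+C\lambda\sqrt t$ on the cube. The sum in (10) is twice the average, over $V\subseteq\{1,\dots,k\}$, of

$$\sum_{a\in V}u_aB_a,\qquad\text{where } B_a=\sum_{b\notin V}u_bA_{\{a,b\}}.$$

For fixed $V$, define two seminorms of $(u_b)_{b\notin V}$:

$$\nu_1=\Big(\sum_{a\in V}\|B_a\|^2\Big)^{1/2},\qquad \nu_2=\sup_{\|s\|=1}\Big\|\sum_{a\in V}s_aB_a\Big\|\le\nu_1.$$

Conditionally on these coordinates, $\sum_au_aB_a$ has $L^t$ norm at most $\nu_1+C\sqrt t\,\nu_2$. Both seminorms have mean at most $\sigma$. Their Lipschitz constants are at most $\sigma$ and $\tau$, respectively. A second application of concentration proves (10).

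By (9), the middle term of (8) therefore has $L^t$ norm at most

$$C\frac hk\big(\sqrt{tk}+tk^{1/4}\big)=C\big(1+k^{1/4}/h\big),$$

which is bounded because $h$ has order $k^{1/3}$.

*Step 3.* We bound the last term of (8) by duality. Let $g$ be vector-valued with $\|g\|_{t/(t-1)}=1$, and put $\Gamma(z)=\mathbb E_u\,g(u)r_u(z)$. Since $\mathbb E\|g\|\le1$, Lemma 1(a) gives

$$\hat{\mathbb E}\|\Gamma\|^2\le\mathbb E\|\Gamma\|^2+e^{-6h}.$$

By (6), $\Gamma$ is within $e^{-3h}$ in $L^2$ of

$$\sum_{|U|\ge4,\ |U|\text{ even}}\rho^{|U|}\hat g(U)\chi_U.$$

By (4), this sum has $L^2$ norm at most $(\rho^2t)^2=h^{-2}$. Consequently

$$\mathbb E_u\big\langle g(u),\hat{\mathbb E}[r_u\phi]\big\rangle=\hat{\mathbb E}\langle\Gamma,\phi\rangle\le\sqrt k\,(h^{-2}+2e^{-3h})=o(1).\qquad\square$$

**Theorem 3.** *Fix $\kappa\ge1$. For every sufficiently large $k$ there is a support in $\mathbf R^k$ on which every second-order cone model (3) with at most $N^\kappa$ constraints has loss at least $c(k/\kappa)^{1/3}$.*

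**Proof.** Use the support of Lemma 1 with $k=h^2t$. Consider one constraint $\psi_0+\psi(w)\in\mathcal L$ from (R), where $\psi(w)=\sum_jw_j\psi_j$. Assume for now that $\psi_0\in\operatorname{int}\mathcal L$. We split each $\psi_j$ into a part in $\mathcal L$ and a part covered by Lemma 2.

*Step 1. Normalization.* By (7), $\pi/2\in\mathcal W$. Hence $\zeta=\psi_0+\psi(\pi/4)$ is interior to $\mathcal L$. The linear automorphisms of $\mathcal L$ act transitively on its interior, so we may assume $\zeta=(0,1)$. Let $\ell$ denote the last coordinate. Then

$$\|v\|\le\sqrt2\,\ell(v)\ \text{ for }v\in\mathcal L,\qquad \zeta+v\in\mathcal L\ \text{ for }\|v\|\le\tfrac12.\tag{11}$$

If $0\le w\le\pi/2$, the vectors $\psi_0+\psi(w)$ and $\psi_0+\psi(\pi/2-w)$ lie in $\mathcal L$ and add up to $2\zeta$. Each therefore has norm at most $3$. In particular, $\|\psi_0\|\le3$.

Given a unit vector $v$, take $w_j=\pi_j/2$ where $\langle v,\psi_j\rangle>0$, and $w_j=0$ elsewhere. Subtracting the two vectors gives

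$$\hat{\mathbb E}|\langle v,\psi\rangle|\le12.\tag{12}$$

*Step 2. Splitting.* Let $J'=\{j:|\ell(\psi_j)|>k\}$. By (12), $|J'|\le12n/k$. Define

$$\phi_j=\psi_j\ \ (j\notin J'),\qquad \phi_j=-k\psi_0\ \ (j\in J').$$

Write $e_j$ for the $j$th unit vector of $\mathbf R^J$. Since $e_j/k\in\mathcal W$, we have $k\psi_0+\psi_j\in\mathcal L$. It follows that

$$\psi_j-\phi_j\in\mathcal L\quad\text{for every }j.\tag{13}$$

It also follows from (11) that $\|\phi_j\|\le9k$ for every $j$. Moreover, (12) and the bound on $|J'|$ give $\hat{\mathbb E}|\langle v,\phi\rangle|\le48$ for every unit $v$.

*Step 3. The second moment.* We show that $\hat{\mathbb E}\|\phi\|^2\le Ck$. The indices in $J'$ contribute at most $108k$. Let $\phi'$ equal $\psi$ outside $J'$ and zero on $J'$, and put $d_j=|\ell(\phi_j')|$. Then $\hat{\mathbb E}d\le12$ and $\hat{\mathbb E}d^2\le12k$.

Draw $j_1,\dots,j_k$ as in Lemma 1(b), together with independent random signs $\epsilon_i$. On $\mathcal G$, every partial sum of the weights $e_{j_i}/(C_0k)$ belongs to $\mathcal W$. By (11), for every $V\subseteq\{1,\dots,k\}$,

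$$\Big\|\sum_{i\in V}\phi'_{j_i}\Big\|\le8C_0k+2\sum_{i=1}^kd_{j_i}.$$

Thus on $\mathcal G$ the norm of $\sum_i\epsilon_i\phi'_{j_i}$ is at most twice the right side. Off $\mathcal G$ it is at most $9k^2$. Since $\mathbb E(\sum_id_{j_i})^2\le156k^2$, we obtain

$$k\,\hat{\mathbb E}\|\phi'\|^2=\mathbb E\Big\|\sum_i\epsilon_i\phi'_{j_i}\Big\|^2\le Ck^2+81k^4e^{-h},$$

which proves the claim.

*Step 4. Conclusion.* Apply Lemma 2 to $\phi/C$, and then Markov's inequality. There is an absolute constant $c_0\in(0,1/4]$ such that $\|c_0\hat{\mathbb E}[m_u\phi]\|\le1/2$ for all but a fraction $e^{-t}$ of the points $u$. For those $u$, (11) and (13) give

$$\psi_0+\psi(\pi/4+c_0\pi_u)=\big(\zeta+c_0\hat{\mathbb E}[m_u\phi]\big)+c_0\hat{\mathbb E}[m_u(\psi-\phi)]\in\mathcal L.$$

Since $N^\kappa<e^t$, one weight $w=\pi/4+c_0\pi_u$ satisfies all the constraints.

If some of the vectors $\psi_0$ are not interior, add $(0,\delta)$ to each of them and let $\delta\downarrow0$. The cube is finite and the cones are closed, so the same conclusion holds.

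The weight $w$ has mass at most one. By (R) and (7), $\alpha\ge c_0h$, and $h=(k/(110\kappa))^{1/3}$. $\square$

**Remark 2.** Theorems 1–3 show that, for fixed $\kappa\ge2$, the optimal worst-case losses are $\Theta(k^{1/2})$ for linear models and $\Theta(k^{1/3})$ for second-order cone models. The proof of Theorem 3 places no bound on the dimensions of the cones.

# 5. Models with Auxiliary Variables

For lifted models we obtain a smaller exponent. The result also applies to worst-case expectations, without assuming the left inclusion in (2).

**Theorem 4.** *Fix $\kappa\ge1$. There is $c_\kappa>0$ such that, for every sufficiently large $k$, some support in $\mathbf R^k$ has the following property. Let $\mathcal Q\subseteq\mathcal P(\gamma_2)$ be a nonempty lifted model of size at most $N^\kappa$. Then (2) can hold only if $\alpha\ge c_\kappa k^{1/5}$. Moreover, there is a nonnegative convex function $f$ with*

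$$\max_{p\in\mathcal P(\gamma_2)}\sum_jp_jf(\xi_j)>c_\kappa k^{1/5}\sup_{p\in\mathcal Q}\sum_jp_jf(\xi_j).\tag{14}$$

**Proof.** Use the support of Lemma 1 with $k=h^4t$. Let $\mathcal Q^\downarrow$ consist of those $w\ge0$ for which some $p\in\mathcal Q$ gives every pair $\{\pm z_j\}$ probability at least $w_j$. We prove that

$$\mathcal W/\alpha\subseteq\mathcal Q^\downarrow\quad\Longrightarrow\quad\alpha\ge ch/\kappa.\tag{15}$$

We may assume $\alpha\le h$. Let $y=(j_1,\dots,j_k)\in J^k$ and $u\in\mathbb H$ be independent and uniform. For a number $\varepsilon\in(0,1]$ chosen below, define

$$D(y,u)=1+\varepsilon\sum_{i=1}^k\big(m_u(z_{j_i})-1\big).$$

This is a first-order truncated likelihood ratio, in the spirit of [17]. It satisfies $D\ge-k$, and $\mathbb E_u|D(y,u)|\le3k$ for every $y$.

*Step 1. Products of nonnegative functions.* We choose $\varepsilon\ge c/\kappa$ so that

$$\mathbb E[a(y)g(u)D(y,u)]\ge-ke^{-t}\quad\text{for all }a,g\text{ with values in }[0,1].\tag{16}$$

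If either function has mean below $e^{-t}$, this follows from $D\ge-k$. Otherwise, rescale both to probability densities bounded by $e^t$. The expectation becomes $1-\varepsilon Z$, where $Z=\mathbb E_y[a(y)\sum_i\theta_g(z_{j_i})]$. Jensen's inequality gives

$$e^{hZ}\le e^t\big(\hat{\mathbb E}e^{h\theta_g}\big)^k.\tag{17}$$

Let $\theta^0=1-\mathbb E_u\,g(u)m_u^0$. Then $\theta^0\le\theta_g\le1$ and $\mathbb E\theta^0=0$. By (6) and Lemma 1(c),

$$\hat{\mathbb E}e^{h\theta_g}\le\mathbb Ee^{h\theta^0}+2e^{-h}.$$

Since $\|g\|_{1+1/t}\le e$, inequality (4) bounds the $L^2$ norm of the degree-$d$ part of $g$ by $et^{d/2}$. Put $\beta=\rho^2t=h^{-3}$. By (5), for $2\le q\le1/(2\beta)$,

$$\|\theta^0\|_q\le e\sum_{d=2,4,\dots}(q\beta)^{d/2}\le2eq\beta.$$

For larger $q$, the same bound holds for the positive part of $\theta^0$, because $\theta^0\le1$. Using $e^s\le1+s+s^2/2+\sum_{q\ge3}s_+^q/q!$, we get

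$$\mathbb Ee^{h\theta^0}\le1+\sum_{q\ge2}(2e^2h\beta)^q\le1+Ch^{-4}=1+Ct/k.$$

Thus (17) gives $Z\le C_1t/h$ for an absolute constant $C_1\ge1$. The choice $\varepsilon=h/(C_1t)$ proves (16).

*Step 2. Factorization.* We use the factorization theorem for lifts [18], and recall its proof in this case. Every second-order cone constraint is equivalent to a chain of three-dimensional ones. The three-dimensional cone is isomorphic to the cone of positive semidefinite $2\times2$ matrices. Hence $\mathcal Q^\downarrow$ is a linear image of $\mathcal A\cap\mathcal K'$, where $\mathcal A$ is affine and $\mathcal K'$ is a product of fewer than $e^{52\kappa h}$ semidefinite cones of order at most two.

Replace $\mathcal K'$ by its smallest face containing $\mathcal A\cap\mathcal K'$. This face is again such a product, and $\mathcal A$ meets its relative interior. By conic duality, an affine function that is nonnegative on $\mathcal A\cap\mathcal K'$ equals, on $\mathcal A$, a nonnegative constant plus a pairing with an element of the dual cone.

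Apply this to the inequalities $u^TS(w)u\le k$, which are valid on $\mathcal Q^\downarrow$. For $y\in\mathcal G$, evaluate them at $w=\sum_ie_{j_i}/(C_0k\alpha)\in\mathcal W/\alpha$. With

$$F(y,u)=\frac1{C_0k^2}\sum_{i=1}^k\langle z_{j_i},u\rangle^2,$$

we obtain

$$\mathbf 1_{\mathcal G}(y)\big(\alpha-F(y,u)\big)=\sum_l\operatorname{tr}\big(A_l(y)B_l(u)\big).\tag{18}$$

There are at most $2e^{52\kappa h}$ terms. All the matrices are positive semidefinite of order two, after padding with zeros, and $A_l(y)=0$ off $\mathcal G$. Each term lies in $[0,\alpha]$.

*Step 3. The right side of (18).* Fix one term and rescale it as in [19]. Let $\bar A$ maximize the determinant on the convex hull of the matrices $A(y)$. If $\bar A$ is invertible, optimality gives $\operatorname{tr}(\bar A^{-1}A(y))\le2$. Conjugating $A$ by $\bar A^{-1/2}$ and $B$ by $\bar A^{1/2}$, we may assume

$$\operatorname{tr}A(y)\le2,\qquad\operatorname{tr}B(u)\le\alpha.$$

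If $\bar A$ is singular, the term is a product of two nonnegative scalar functions, and the same bounds can be arranged directly.

Take $L=\lceil e^{t/2}\rceil$ equally spaced unit vectors $v_1,\dots,v_L$ on a half-circle, and round the eigenvectors of $A(y)$ to these directions. The term is then within $4\alpha/L$ of a sum $\sum_sa_s(y)\,v_s^TB(u)v_s$ with $0\le a_s\le2$. By (16),

$$\mathbb E[D\operatorname{tr}(AB)]\ge-2\alpha Lke^{-t}-12\alpha k/L\ge-16\alpha ke^{-t/2}.$$

Since $t/2=55\kappa h$, summing over all the terms gives

$$\mathbb E[D\mathbf 1_{\mathcal G}(\alpha-F)]\ge-o(1).\tag{19}$$

*Step 4. The left side of (18).* We have $0\le F\le k$, so removing $\mathbf 1_{\mathcal G}$ changes the expectation in (19) by at most $3k(\alpha+k)e^{-h}=o(1)$. Since $\hat{\mathbb E}m_u=1+O(e^{-3h})$, we have $\alpha\,\mathbb ED=\alpha+o(1)$. Independence of the indices gives, uniformly in $u$,

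$$\mathbb E_y[DF]=\frac{u^T\big((1-\varepsilon)S(\pi)+\varepsilon S(\pi_u)\big)u}{C_0k}+o(1)\ge\frac{\varepsilon h}{C_0}-o(1),$$

where the inequality uses (7). Together with (19), this proves (15). The first assertion follows, because (2) implies $\mathcal W/\alpha\subseteq\mathcal Q^\downarrow$.

*Step 5. A convex loss function.* Choose $c_\kappa$ so that $\alpha_0=c_\kappa k^{1/5}$ is less than half the bound in (15). Then some $w\in\mathcal W$ has $w/(2\alpha_0)\notin\mathcal Q^\downarrow$. The set $\mathcal Q^\downarrow$ is convex and downward closed in $\mathbf R^J_+$, so $w/\alpha_0$ lies outside its closure. Hence there are coefficients $b_j\ge0$ with

$$\sum_jb_jw_j>\alpha_0\sup_{w'\in\mathcal Q^\downarrow}\sum_jb_jw'_j.$$

The function $f(\xi)=\max_jb_j(|\langle z_j,\xi\rangle|-k+1)_+$ is convex and nonnegative. It vanishes at $0$ and equals $b_j$ at $\pm z_j$, since $|\langle z_i,z_j\rangle|\le k-2$ for $i\ne j$. As $p(w)\in\mathcal P(1)$, this gives (14). $\square$

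# 6. Conclusions

We have determined how far the less-conservative model of [4] can be improved by polynomially many linear or second-order cone moment constraints. The optimal worst-case losses have orders $k^{1/2}$ and $k^{1/3}$, and both are attained with one constraint per scenario and a trace inequality.

Two questions remain open. With auxiliary variables, we only locate the optimal exponent between $1/5$ and $1/3$. Also, the supports in Theorems 3 and 4 have $\exp(\Theta(k^{1/3}))$ and $\exp(\Theta(k^{1/5}))$ scenarios, and we do not know whether polynomially many scenarios give the same exponents, as they do for linear models.
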